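# Critical Coupling for the Perturbed Projection Algorithm in Systems of Multivalued Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system of multivalued mixed variational inequalities of Li and Li when the multivalued mappings have convex values. Their generalized $f$-projection algorithm is run with nearest-point selections on sets at Hausdorff distance $O(n^{-a})$ from the constraint set, where $1<a<2$, so the projection errors need not be summable. Under their step-size conditions we find the critical value of the coupling constant: below it the iterates converge strongly, and above it there are divergent examples. For general $H$-Lipschitz mappings this value is given by a linear program on Wilson's helix. For closed convex hulls of Lipschitz mappings it is the reciprocal of an explicit Bessel integral. Both values lie strictly between $0$ and $1$. In finite dimension the iterates converge for every coupling constant below $1$. The behavior at the critical value itself is not decided.

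## 1. Introduction

Mixed variational inequalities describe equilibria with a nonsmooth convex cost. The generalized $f$-projection of Wu and Huang [1] turns them into fixed point problems. Li, Zou, and Huang [2] showed that this operator is stable when the constraint set $K$ is replaced by sets $K_n$ that tend to $K$ in the Hausdorff distance.

Li and Li [3] applied these tools to two inequalities coupled through multivalued mappings $E$ and $F$. Their first theorem treats the multivalued system with the exact set $K$, using the selections of Nadler [4]. Their second allows any sequence $K_n\to K$, but only for $E=F=I$. It is natural to ask how accurate $K_n$ must be for the multivalued system, where errors can push the iterates along a continuum of solutions.

An error $\delta$ in the set can move a projection by about $\sqrt\delta$ [5]. Inexact iterates of set-valued contractions are known to converge under summable errors; see Reich and Zaslavski [6]. For a rate $n^{-a}$ this requires $a>2$. For nonexpansive mappings summability cannot be dropped in general [7], and recent work on monotone inclusions with nonsummable errors yields approximate solutions [8]. Exact nearest-point iterates are studied in [9]. Projecting successively onto moving convex sets is the catching-up algorithm of Moreau [10], and its extensions [11, 12] to motions of unbounded variation assume a nonempty interior.

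In this paper we treat the range $1<a<2$, for convex values and nearest-point selections, with no interior condition. The coupling constant $\kappa$ of the system can be any number below $1$ under the hypotheses of [3]. We show that the critical coupling for convergence is a number $\kappa_c(a)$, defined by a linear program on a single curve. If $E$ and $F$ are closed convex hulls of Lipschitz mappings, the critical coupling is

$$\kappa_g(a)=\left(\frac1\pi\int_0^\infty\Big(2\sinh\frac ta\Big)^a\,\mathcal K(t)\,\frac{dt}t\right)^{-1},\tag{1}$$

where $\mathcal K$ is the modified Bessel function of the second kind of order one. These constants satisfy $2^{a-1}-1\le\kappa_c(a)\le\kappa_g(a)<1$. In particular, the second theorem of [3] fails for the multivalued system even when the distances from $K_n$ to $K$ are summable and the coupling is arbitrarily weak. In finite dimension, by contrast, every $a>1$ suffices.

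Several tools are borrowed. The helix is classical [13], and the dyadic summation is Young's [14]. Averaging over symmetries follows the idea of [15]. Lemma 6 combines the kernel of $\sqrt{b^2-\Delta}$ [16] with a ground state substitution as in [17]. The length estimate in finite dimension adapts the interior-ball argument of sweeping theory.

## 2. Preliminaries

Let $H$ be a real Hilbert space, $P_K$ the metric projection, and $d_H$ the Hausdorff distance. Throughout, $1<a<2$ and $b=a/2$. The function $f:H\to\mathbb R$ is convex and uniformly continuous, hence Lipschitz with some constant $L$. For a nonempty closed convex set $K$ and $\rho>0$, the point $p=P_K^{f,\rho}z$ is the unique element of $K$ with

$$\langle p-z,q-p\rangle+\rho f(q)-\rho f(p)\ge0,\qquad q\in K.\tag{2}$$

It depends nonexpansively on $z$ [3, Lemmas 2 and 3]. The next lemma is the usual square-root estimate.

**Lemma 1.** *If $d_H(K,K')\le\delta$, $p=P_K^{f,\rho}z$, and $p'=P_{K'}^{f,\rho}z$, then*
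$$\|p-p'\|\le\delta+\sqrt{2\delta(\|z-p\|+\rho L)}.$$

*Proof.* Test (2) for $p$ with $P_Kp'$ and for $p'$ with $P_{K'}p$, and add. This gives $\|p-p'\|^2\le\delta(2\|z-p\|+2\rho L+\|p-p'\|)$. ∎

**Definition 2.** Let $E:H\to2^H$ have nonempty closed convex values. It is *$\xi$-$H$-Lipschitz* if $d_H(E(x),E(x'))\le\xi\|x-x'\|$. It is *$\xi$-generated* if $E(x)=\overline{\operatorname{conv}}\{\phi(x):\phi\in\mathcal F\}$ for a family $\mathcal F$ of $\xi$-Lipschitz mappings $H\to H$.

A $\xi$-generated mapping is $\xi$-$H$-Lipschitz. Every point of its graph lies on a $\xi$-Lipschitz selection, obtained as a pointwise weak cluster point of convex combinations of members of $\mathcal F$.

*Wilson's helix* is the curve $\gamma$ with $\gamma(0)=0$ and $\|\gamma(t)-\gamma(s)\|=|t-s|^b$. One can take for $\gamma(t)$ a constant multiple of $\lambda\mapsto(e^{it\lambda}-1)|\lambda|^{-(1+a)/2}$ in $L^2(\mathbb R;\mathbb C)$, regarded as a real space. The vectors $\gamma(t)$, $t\ne0$, are linearly independent. Let $D$ be their span and $H_0$ its closure. The formulas

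$$O_t\gamma(r)=\gamma(t+r)-\gamma(t),\qquad U_\tau\gamma(r)=e^{-b\tau}\gamma(e^\tau r)$$

define strongly continuous groups of orthogonal operators on $H_0$.

A *path* is a Lipschitz mapping $g:\mathbb R\to H$ that is constant on $(-\infty,0]$ and on $[N,\infty)$ for some $N\ge1$. On $\mathbb R\times(0,\infty)$ let $d\mathfrak m=h^{-1-a}\,ds\,dh$, and put

$$[g]^2=\int\|g(s+h)-g(s)\|^2\,d\mathfrak m<\infty.$$

Let $g_{s,h}:D\to H$ be the linear mapping with $g_{s,h}\gamma(t)=g(s+th)-g(s)$. The first identity below says that every path becomes a helix after averaging.

**Lemma 3.** *For every path $g$ and every $\nu\in D$,*

$$\int\|g_{s,h}\nu\|^2d\mathfrak m=[g]^2\|\nu\|^2,\qquad\|g(N)-g(0)\|\le C[g]N^{(a-1)/2},\tag{3}$$

*where $C$ depends only on $a$.*

*Proof.* For $\nu=\gamma(t)-\gamma(t')$ the identity is a change of variables, and polarization gives the general case. For the inequality, keep only the part of $[g]^2$ where $h\ge2N$, $s\le0$, and $s+h\ge N$. ∎

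**Definition 4.** Let $\mathcal N$ be the convex cone generated by the chords $\gamma(t)-\gamma(s)$, $s<t$. Let $\omega:D\to\mathbb R$ be linear with $\omega(\gamma(t))=\frac12|t|^a$. A function $W:\mathcal N\times D\to\mathbb R$ is *admissible* if

- (A1) $W(\cdot,\zeta)$ is subadditive and positively homogeneous;
- (A2) $|W(\nu,\zeta)-W(\nu,\zeta')|\le\|\nu\|\,\|\zeta-\zeta'\|$;
- (A3) $W(\gamma(t)-\gamma(s),\gamma(s))\le(t-s)^a/(2^a-2)$ for $s<t$.

For $\nu=\sum c_i(\gamma(t_i)-\gamma(s_i))$ with $c_i\ge0$ and $s_i<t_i$, these conditions give

$$W(\nu,\zeta)\le\sum c_i\Big(\frac{(t_i-s_i)^a}{2^a-2}+(t_i-s_i)^b\|\zeta-\gamma(s_i)\|\Big).\tag{4}$$

Hence the supremum $V$ of all admissible functions is finite, nonnegative, and admissible. Define

$$\kappa_c(a)=\inf\{k>0:\ \omega(\nu)\le kV(\nu,0)\text{ for all }\nu\in\mathcal N\}.$$

Put $j(r)=b\,\mathcal K(br)/(\pi r)$. For every $b>0$,

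$$\sqrt{b^2+\lambda^2}=2\int_0^\infty(\cosh br-\cos\lambda r)\,j(r)\,dr.\tag{5}$$

To see this, insert

$$1-e^{-t(b^2+\lambda^2)}=e^{-tb^2}\int_{\mathbb R}(\cosh br-\cos\lambda r)\frac{e^{-r^2/4t}}{\sqrt{4\pi t}}\,dr$$

into $\sqrt\sigma=(4\pi)^{-1/2}\int_0^\infty(1-e^{-t\sigma})t^{-3/2}dt$, and use $\int_0^\infty e^{-tb^2-r^2/4t}t^{-2}dt=4b\mathcal K(br)/r$. With $\Lambda(a)=1/\kappa_g(a)$, formula (1) reads

$$\int_0^\infty\big(2\sinh(r/2)\big)^aj(r)\,dr=b\Lambda(a).\tag{6}$$

**Lemma 5.** (i) *The function $\kappa_c$ is lower semicontinuous, and $\kappa_c(a)\ge2^{a-1}-1$.*

(ii) *The function $\kappa_g$ is a continuous increasing bijection from $(1,2)$ onto $(0,1)$, and $\kappa_g(a)\sim\frac\pi2(a-1)$ as $a\downarrow1$.*

*Proof.* (i) The bound follows from (A3) with $\nu=\gamma(1)$. Identify the spaces $D$ for different $a$ through the basis $\gamma(t)$. Suppose that $a_i\to a$ and $\kappa_c(a_i)<k$. Then $\limsup_iV_{a_i}$ is finite by (4) and admissible for $a$. Thus $\kappa_c(a)\le k$.

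(ii) The integrand in (1) is $(1-e^{-2t/a})^ae^t\mathcal K(t)/t$, which decreases strictly in $a$. It behaves like $(2/a)^at^{a-2}$ at $0$ and is $O(t^{-3/2})$ at infinity. Finally, $\Lambda(2)=1$ by (5) with $b=1$ and $\lambda=0$. ∎

**Lemma 6.** *Let $g,\sigma:[0,\infty)\to H$ be Lipschitz, eventually constant, and zero at $0$. Put*

$$Q(g)=\int_0^\infty j(r)\int_0^\infty\|g(he^{r/2})-g(he^{-r/2})\|^2h^{-1-a}\,dh\,dr.$$

*Then $\int_0^\infty\langle g',\sigma\rangle t^{-a}dt\le\sqrt{Q(g)Q(\sigma)}$.*

*Proof.* Put $\tilde g(\tau)=e^{-b\tau}g(e^\tau)$, let $\hat g$ be its unitary Fourier transform, and do the same for $\sigma$. The inner integral in $Q(g)$ equals

$$\int\|e^{br/2}\tilde g(\tau+\tfrac r2)-e^{-br/2}\tilde g(\tau-\tfrac r2)\|^2d\tau=2\int(\cosh br-\cos\lambda r)\|\hat g\|^2d\lambda.$$

By (5), $Q(g)=\int|b+i\lambda|\,\|\hat g\|^2d\lambda$. The integral to be estimated equals $\int\langle\tilde g'+b\tilde g,\tilde\sigma\rangle d\tau$. Apply Plancherel's theorem and the Cauchy–Schwarz inequality. ∎

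## 3. The System and the Perturbed Algorithm

Let $K\subset H$ be nonempty, closed, and convex. The problem of [3] asks for $x,y\in K$, $u\in E(x)$, and $v\in F(y)$ such that, for all $q\in K$,

$$\langle S(x,v),q-x\rangle+f(q)-f(x)\ge0,\qquad\langle T(y,u),q-y\rangle+f(q)-f(y)\ge0.\tag{7}$$

We make the following assumptions, with all constants positive.

- (H1) $S:H\times H\to H$ is $\mu_1$-strongly monotone and $r_1$-Lipschitz in its first variable and $\tau_1$-Lipschitz in its second. The same holds for $T$ with $\mu_2,r_2,\tau_2$.
- (H2) $E$ and $F$ have nonempty closed convex values and are $\xi_1$- and $\xi_2$-$H$-Lipschitz.
- (H3) The numbers $\alpha_n,\beta_n\in(0,1]$ are bounded away from $0$. The numbers $\theta_i=\sqrt{1-2\rho_i\mu_i+\rho_i^2r_i^2}$ are less than $1$, and $\rho_1\rho_2\tau_1\tau_2\xi_1\xi_2<(1-\theta_1)(1-\theta_2)$.

Assumption (H3) follows from condition (19) of [3]. Put $k_i=\xi_i\tau_i/\mu_i$. The *coupling constant* is

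$$\kappa=\sqrt{k_1k_2}.$$

Since $1-\theta_i\le\rho_i\mu_i$, (H3) implies $\kappa<1$. Conversely, if $\kappa<1$, all sufficiently small $\rho_1,\rho_2$ satisfy the inequalities in (H3).

The next scheme combines Algorithms 9 and 10 of [3]. Its nearest-point selections obey the selection rule used there.

**Algorithm 7.** Let $K_n\subset H$ be nonempty closed convex sets. Given $x_0,y_0\in K$, $u_0\in E(x_0)$, and $v_0\in F(y_0)$, set

$$\begin{aligned}x_{n+1}&=(1-\alpha_n)x_n+\alpha_nP_{K_n}^{f,\rho_1}(x_n-\rho_1S(x_n,v_n)),&u_{n+1}&=P_{E(x_{n+1})}u_n,\\ y_{n+1}&=(1-\beta_n)y_n+\beta_nP_{K_n}^{f,\rho_2}(y_n-\rho_2T(y_n,u_n)),&v_{n+1}&=P_{F(y_{n+1})}v_n.\end{aligned}$$

The mapping $G(x,v)=P_K^{f,\rho_1}(x-\rho_1S(x,v))$ is $\theta_1$-Lipschitz in $x$ and $\rho_1\tau_1$-Lipschitz in $v$. Its fixed point $X(v)$ solves the first inequality in (7). Adding the inequalities for two values of $v$ shows that $X$ is $\tau_1/\mu_1$-Lipschitz. Define $Y(u)$ in the same way from the second inequality.

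On $H\times H$ we use the variables $z=(\sqrt{k_2}\,\xi_1x,\sqrt{k_1}\,\xi_2y)$ and $w=(\sqrt{k_2}\,u,\sqrt{k_1}\,v)$, and the mappings

$$\mathcal E(z)=\sqrt{k_2}\,E(x)\times\sqrt{k_1}\,F(y),\qquad\mathcal X(w)=\big(\sqrt{k_2}\,\xi_1X(v),\sqrt{k_1}\,\xi_2Y(u)\big).$$

Then $\mathcal X$ is $\kappa$-Lipschitz and $\mathcal E$ is $1$-$H$-Lipschitz. If $E$ and $F$ are $\xi_1$- and $\xi_2$-generated, then $\mathcal E$ is $1$-generated. Problem (7) becomes $w\in\mathcal E(z)$, $z=\mathcal X(w)$, and the iterates satisfy

$$w_0\in\mathcal E(z_0),\qquad w_{n+1}=P_{\mathcal E(z_{n+1})}w_n.\tag{8}$$

**Lemma 8.** *Assume* (H1)–(H3) *and $d_H(K_n,K)\le C_0(n+1)^{-a}$. Put $R_N=1+\max_{n\le N}(\|z_n\|+\|w_n\|)$. Then, with $C$ independent of $N$,*

$$\|z_{n+1}-z_n\|+\|z_n-\mathcal X(w_n)\|\le C\sqrt{R_N}\,(n+1)^{-b},\qquad n\le N.$$

*Proof.* Let $p_n=\|G(x_n,v_n)-x_n\|$, and let $q_n$ be the corresponding residual for $y_n$. Let $e_n$ be the larger of the two projection errors caused by using $K_n$ in place of $K$. Lemma 1 gives $e_n\le C\sqrt{R_N}(n+1)^{-b}$ for $n\le N$. We have

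$$\|x_{n+1}-x_n\|\le\alpha_np_n+e_n,\qquad\|x_{n+1}-G(x_n,v_n)\|\le(1-\alpha_n)p_n+e_n,$$

and $\|v_{n+1}-v_n\|\le\xi_2\|y_{n+1}-y_n\|$. Together with the symmetric estimates, these yield

$$\begin{aligned}p_{n+1}&\le(1-\alpha_n(1-\theta_1))p_n+\rho_1\tau_1\xi_2\beta_nq_n+Ce_n,\\ q_{n+1}&\le(1-\beta_n(1-\theta_2))q_n+\rho_2\tau_2\xi_1\alpha_np_n+Ce_n.\end{aligned}$$

By (H3) there is $c>0$ with $c\rho_2\tau_2\xi_1<1-\theta_1$ and $\rho_1\tau_1\xi_2<c(1-\theta_2)$. Hence $p_{n+1}+cq_{n+1}\le\lambda(p_n+cq_n)+Ce_n$ for a fixed $\lambda<1$. It follows that $p_n+q_n\le C\sqrt{R_N}(n+1)^{-b}$. Finally, $\|x_n-X(v_n)\|\le p_n/(1-\theta_1)$, and likewise for $y_n$. ∎

## 4. Convergence Theorems

The main step is to show that $N$ errors of size $\varepsilon$ cause a drift of order at most $\varepsilon N^b$, rather than $\varepsilon N$.

**Lemma 9.** *Let $\mathcal E$ be $1$-$H$-Lipschitz and $\mathcal X$ be $\kappa$-Lipschitz on a Hilbert space, with $\kappa<1$. Assume one of the following:*

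1. *$\kappa<\kappa_c(a)$;*
2. *$\mathcal E$ is $1$-generated and $\kappa<\kappa_g(a)$;*
3. *the space has finite dimension.*

*Let $(z_n,w_n)_{n=0}^N$ satisfy* (8), *$\|z_{n+1}-z_n\|\le\varepsilon$, and $\|z_n-\mathcal X(w_n)\|\le\varepsilon$. Then $\|w_N-w_0\|\le C\varepsilon N^b$. The constant depends only on $a$, $\kappa$, and, in case 3, the dimension.*

*Proof.* By scaling, assume $\varepsilon=1$. Define paths $z$ and $w$, constant on each side of $[0,N]$, as follows. On $[n,n+\frac12]$, $z$ moves linearly from $z_n$ to $z_{n+1}$ while $w=w_n$. On $[n+\frac12,n+1]$, $w$ moves linearly to $w_{n+1}$ while $z=z_{n+1}$. Both paths are $2$-Lipschitz, and

$$\langle w'(t),w(t)-p\rangle\le0\quad\text{for a.e. }t\text{ and all }p\in\mathcal E(z(t)),\tag{9}$$

$$\operatorname{dist}(w(t),\mathcal E(z(t)))\le\chi(t),\tag{10}$$

where $\chi$ is the indicator function of $[0,N]$. The path $g=z-\mathcal X(w)$ is $4$-Lipschitz and bounded by $2$. Thus $\int\|g(s+h)-g(s)\|^2ds\le C(N+h)\min(h^2,1)$, and

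$$[z]\le\kappa[w]+C\sqrt N.\tag{11}$$

By (3), it suffices in cases 1 and 2 to prove $[w]\le C\sqrt N$.

For $r<r'$ put

$$\Xi(r,r')=\sup_{p\in\mathcal E(z(r))}\tfrac12\big(\|w(r')-p\|^2-\|w(r)-p\|^2\big).$$

By (9), $\Xi(r,r')\le\int_r^{r'}\|w'(t)\|\,\|z(t)-z(r)\|dt\le2(r'-r)^2$. Let $m$ be the midpoint of $[r,r']$. Replacing $p$ by its projection onto $\mathcal E(z(m))$ on the second half gives

$$\Xi(r,r')\le\Xi(r,m)+\Xi(m,r')+\|z(m)-z(r)\|\,\|w(r')-w(m)\|.$$

Iterate this inequality. The remainder tends to zero by the quadratic bound, so

$$\Xi(r,r')\le\sum_I\|z(m_I)-z(l_I)\|\,\|w(r_I)-w(m_I)\|.\tag{12}$$

Here $I=[l_I,r_I]$ runs over the dyadic subintervals of $[r,r']$, and $m_I$ is its midpoint. Note that $\sum_I(|I|/2)^a=(r'-r)^a/(2^a-2)$.

*Case 1.* We may assume $[z][w]>0$, since otherwise $w$ is constant. Let $\omega_{s,h}$ be linear on $D$ with $\omega_{s,h}(\gamma(t))=\frac12\|w(s+th)-w(s)\|^2$. For $\nu\in\mathcal N$ and $\zeta\in D$ put

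$$W_{s,h}(\nu,\zeta)=\sup\big\{\omega_{s,h}(\nu)-\langle w_{s,h}\nu,p-w(s)\rangle:\ p\in\mathcal E(z(s)+z_{s,h}\zeta)\big\}.$$

This function is lower semicontinuous in $(s,h)$ and sublinear in $\nu$. It satisfies

$$\begin{aligned}W_{s,h}(\nu,\zeta)&\le W_{s,h}(\nu,\zeta')+\|w_{s,h}\nu\|\,\|z_{s,h}(\zeta-\zeta')\|,\\ W_{s,h}(\gamma(t')-\gamma(t),\gamma(t))&=\Xi(s+th,s+t'h)\qquad(t<t'),\\ W_{s,h}(\nu,0)&\ge\omega_{s,h}(\nu)-\chi(s)\|w_{s,h}\nu\|,\end{aligned}$$

the last by (10). By these relations, (3), (12), and the Cauchy–Schwarz inequality, the function

$$W=\frac1{[z][w]}\int_{h\ge1}W_{s,h}\,d\mathfrak m$$

is finite and admissible. Hence $W\le V$.

By (3), $\int\omega_{s,h}(\nu)d\mathfrak m=[w]^2\omega(\nu)$. The region $h<1$ contributes at most $C_\nu N$ in absolute value, because $w$ is $2$-Lipschitz and moves only on $[0,N]$. Also $\int_{h\ge1}\chi(s)\|w_{s,h}\nu\|d\mathfrak m\le\sqrt N[w]\|\nu\|$. Therefore

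$$[w]^2\omega(\nu)\le[z][w]V(\nu,0)+C_\nu(N+\sqrt N[w]).$$

Since $\kappa<\kappa_c(a)$, we can fix $\nu\in\mathcal N$ with $\omega(\nu)>\kappa V(\nu,0)$. Now (11) gives $[w]\le C\sqrt N$.

*Case 2.* Fix $s$. Choose a $1$-Lipschitz selection $\phi$ of $\mathcal E$ with $\|\phi(z(s))-w(s)\|\le\chi(s)$. For $t\ge0$ put

$$w^s(t)=w(s+t)-w(s),\quad z^s(t)=z(s+t)-z(s),\quad\sigma(t)=\phi(z(s+t))-\phi(z(s)).$$

Then $Q(\sigma)\le Q(z^s)$. Define

$$\psi(h)=\int_0^h\langle(w^s)',w^s-\sigma\rangle dt,\qquad J(s)^2=\int_0^\infty\|w^s(h)\|^2h^{-1-a}dh.$$

By (9), $\psi(h)\le\chi(s)\|w^s(h)\|$. Also $|\psi(h)|\le4h^2$. Splitting the integral at $h=1$, we obtain

$$bJ(s)^2-\int_0^\infty\langle(w^s)',\sigma\rangle t^{-a}dt=a\int_0^\infty\psi(h)h^{-1-a}dh\le C\chi(s)(1+J(s)).$$

Lemma 6 yields

$$bJ(s)^2\le\sqrt{Q(w^s)Q(z^s)}+C\chi(s)(1+J(s)).$$

By (3) and (6), $\int Q(w^s)ds=b\Lambda(a)[w]^2$, and likewise for $z$. Integration in $s$ gives

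$$[w]^2\le\Lambda(a)[w][z]+C(N+\sqrt N[w]).$$

Since $\kappa\Lambda(a)<1$, (11) gives $[w]\le C\sqrt N$.

*Case 3.* We show that the Hölder seminorm $|w|_b$ is bounded uniformly over all data. Otherwise there is a sequence of data with $m_i=|w|_b\to\infty$. Choose $s_i$ and $h_i>0$ such that

$$\|w(s_i+h_i)-w(s_i)\|\ge L_i/2,\qquad L_i=m_ih_i^b.$$

As $w$ is $2$-Lipschitz, $h_i\to\infty$ and $L_i\to\infty$. Moreover $|z|_b\le\kappa m_i+4\le m_i$ for large $i$. On $[0,1]$ consider

$$\frac{w(s_i+th_i)-w(s_i)}{L_i},\qquad\frac{\mathcal E(z(s_i+th_i))-w(s_i)}{L_i}.$$

Apply the Arzelà–Ascoli theorem to these curves and to the distance functions of these sets. In the limit we get a nonconstant continuous curve $\bar w$ and closed convex sets $\Gamma(t)\ni\bar w(t)$. The bound $\|g\|\le2$ and (12) give, for $s<t$,

$$d_H(\Gamma(t),\Gamma(s))\le\kappa\|\bar w(t)-\bar w(s)\|,\tag{13}$$

$$\tfrac12\big(\|\bar w(t)-p\|^2-\|\bar w(s)-p\|^2\big)\le C(t-s)^a,\qquad p\in\Gamma(s).\tag{14}$$

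The set $\Omega$ of times at which $\dim\Gamma(t)$ is maximal is open in $[0,1]$. Fix $t_0\in\Omega$ and a simplex of that dimension in $\Gamma(t_0)$, with barycenter $p_0$. Project its vertices onto $\Gamma(s)$. This shows that, for $s$ near $t_0$, $\Gamma(s)$ contains a ball of its affine hull with a fixed radius $r>0$ and a center $p(s)$ that tends to $p_0$ as $s\to t_0$.

Let $\Pi_s$ be the orthogonal projection onto the direction of this affine hull, and let $\Delta=\bar w(t)-\bar w(s)$ with $s<t$. By (13), $\|\Delta-\Pi_s\Delta\|\le\kappa\|\Delta\|$, so $\|\Pi_s\Delta\|\ge(1-\kappa)\|\Delta\|$. Taking the supremum in (14) over the ball gives

$$\big(r(1-\kappa)-\|p(s)-p_0\|\big)\|\Delta\|\le\tfrac12\big(\|\bar w(s)-p_0\|^2-\|\bar w(t)-p_0\|^2\big)+C(t-s)^a.$$

Summing over partitions shows that $\bar w$ has finite length near $t_0$. Let $\ell$ be its arc length there.

Take a partition $s=t_1<\dots<t_m=t$ of an interval near $t_0$. Apply (14) on $[t_i,t_{i+1}]$ with $p=P_{\Gamma(t_i)}\bar w(s)$, and use (13). The sum of these inequalities gives

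$$\tfrac12\|\bar w(t)-\bar w(s)\|^2\le\kappa\sum_i(\ell(t_i)-\ell(s))(\ell(t_{i+1})-\ell(t_i))+C\sum_i(t_{i+1}-t_i)^a.$$

Refining the partition, we get $\|\bar w(t)-\bar w(s)\|\le\sqrt\kappa\,(\ell(t)-\ell(s))$. Since $\kappa<1$, the length is zero. Thus $\bar w$ and $\Gamma$ are constant on each component of $\Omega$, and by continuity each component is closed. Hence $\Omega=[0,1]$ and $\bar w$ is constant, a contradiction. ∎

**Theorem 10.** *Assume* (H1)–(H3) *and $d_H(K_n,K)\le C_0(n+1)^{-a}$, where $1<a<2$. Suppose that one of the following holds:*

1. *$\kappa<\kappa_c(a)$;*
2. *$E$ is $\xi_1$-generated, $F$ is $\xi_2$-generated, and $\kappa<\kappa_g(a)$;*
3. *$\dim H<\infty$.*

*Then the sequence $(x_n,y_n,u_n,v_n)$ of Algorithm 7 converges strongly to a solution of* (7).

*Proof.* By Lemma 5, the same hypothesis holds for some $a'\in(1,a)$. Apply Lemma 9 with exponent $a'$ on dyadic blocks of indices, using Lemma 8. We obtain

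$$\|w_n-w_{2^i}\|\le C\sqrt{R_N}\,2^{-i(a-a')/2},\qquad2^i\le n\le\min(2^{i+1},N).\tag{15}$$

Summation over $i$ gives $\|w_n\|\le C\sqrt{R_N}$ for $n\le N$, and Lemma 8 gives the same bound for $z_n$. Thus $R_N\le C\sqrt{R_N}$, so $R_N$ is bounded. Now (15) shows that $w_n$ converges to some $w$, and Lemma 8 shows that $z_n\to z=\mathcal X(w)$. Since $w_n\in\mathcal E(z_n)$, we have $w\in\mathcal E(z)$. ∎

## 5. Divergence Theorems

We now show that neither constant in Theorem 10 can be increased. We first construct mappings whose values can carry a point along the helix.

**Lemma 11.** *Consider the following properties of a mapping $E_0:H_0\to2^{H_0}$, where $B_0>0$ is a constant:*

$$\gamma(s)\in E_0(\gamma(s)),\qquad\langle\gamma(t)-\gamma(s),p-\gamma(s)\rangle\ge-B_0|t-s|^a\quad\text{for }p\in E_0(\gamma(s)).\tag{16}$$

(i) *If $\kappa_0>\kappa_c(a)$, some $\kappa_0$-$H$-Lipschitz mapping satisfies* (16) *for all $s<t$.*

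(ii) *If $\kappa_0=\kappa_g(a)$, some $\kappa_0$-generated mapping with compact values satisfies* (16) *for all $s,t\in[0,1]$.*

*Proof.* (i) Extend $V(\nu,\cdot)$ to $H_0$ by continuity, and put

$$E_0(\zeta)=\{p\in H_0:\ \langle\nu,p\rangle\ge\omega(\nu)-\kappa_0V(\nu,\zeta)\text{ for all }\nu\in\mathcal N\}.$$

The substitution $(\nu,\zeta)\mapsto(O_s\nu,\gamma(s)+O_s\zeta)$ and its inverse preserve admissibility. Hence $V(O_s\nu,\gamma(s))=V(\nu,0)$. A computation on the basis $\gamma(r)$ gives

$$\omega(O_s\nu)-\langle O_s\nu,\gamma(s)\rangle=\omega(\nu).$$

Since $\omega\le\kappa_0V(\cdot,0)$, it follows that $\gamma(s)\in E_0(\gamma(s))$. The inequality in (16) follows from the same identity and (A3), applied to the chord $O_s\gamma(t-s)$.

Let $p\in E_0(\zeta)$ and $l=\kappa_0\|\zeta-\zeta'\|$. The function $\psi(\nu)=\omega(\nu)-\kappa_0V(\nu,\zeta')-\langle\nu,p\rangle$ is superlinear on $\mathcal N$, and $\psi(\nu)\le l\|\nu\|$. Apply the Hahn–Banach theorem to the sublinear functional

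$$\eta\mapsto\inf_{\nu\in\mathcal N}\big(l\|\eta+\nu\|-\psi(\nu)\big).$$

It gives $q$ with $\|q\|\le l$ and $\langle\nu,q\rangle\ge\psi(\nu)$ on $\mathcal N$. Then $p+q\in E_0(\zeta')$. So $E_0$ has nonempty values and is $\kappa_0$-$H$-Lipschitz.

(ii) By Stone's theorem, $U_\tau=\int e^{i\lambda\tau}dP(\lambda)$ on the complexification of $H_0$. Write $\varsigma=b+i\lambda$ and set $A=\int(\varsigma/|\varsigma|)\,dP$. The symbol has modulus one and is conjugated when $\lambda$ changes sign. Hence $A$ is an orthogonal operator on $H_0$, and it commutes with $U_\tau$.

The vectors $\gamma(1)$ and $\gamma(-1)$ have the same spectral probability measure $\mathfrak n$. For $r>0$,

$$2\int(\cosh br-\cos\lambda r)\,d\mathfrak n=\|\gamma(e^{r/2})-\gamma(e^{-r/2})\|^2=(2\sinh(r/2))^a.$$

By (5) and (6), $\int|\varsigma|\,d\mathfrak n=b\Lambda(a)$. The same identity gives $\int(1-\cos\lambda r)d\mathfrak n\le Cr^a$ for $0<r\le1$. Averaging in $r$ yields $\mathfrak n\{|\varsigma|>R\}\le CR^{-a}$ for all $R>0$.

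We claim that

$$Z(t,s):=\langle\gamma(t)-\gamma(s),(\kappa_0A-I)\gamma(s)\rangle\quad\text{satisfies}\quad|Z(t,s)|\le B_0|t-s|^a.\tag{17}$$

The case $s=0$ is trivial, and by homogeneity we may assume $|s|=1$. If $t=se^r$ with $|r|\le1$, then

$$Z(t,s)=\operatorname{Re}\int(e^{\varsigma r}-1)\Big(\kappa_0\frac{\bar\varsigma}{|\varsigma|}-1\Big)d\mathfrak n.$$

The term linear in $r$ equals $r(\kappa_0b\Lambda(a)-b)=0$. By the tail bound and $1<a<2$,

$$|Z(t,s)|\le C\int\min(|\varsigma r|^2,|\varsigma r|)\,d\mathfrak n\le C|r|^a\le C|t-s|^a.$$

For all other $t$ we have $|t-s|\ge1-e^{-1}$, and the bound $|Z|\le2|t-s|^b$ suffices. This proves (17).

Now define

$$\Phi_\sigma(\zeta)=\gamma(\sigma)+\kappa_0O_\sigma AO_\sigma^{-1}(\zeta-\gamma(\sigma)),\qquad E_0(\zeta)=\overline{\operatorname{conv}}\{\Phi_\sigma(\zeta):0\le\sigma\le1\}.$$

The values are compact because $\Phi_\sigma(\zeta)$ is continuous in $\sigma$. Moreover $\Phi_s(\gamma(s))=\gamma(s)$ and

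$$\langle\gamma(t)-\gamma(s),\Phi_\sigma(\gamma(s))-\gamma(s)\rangle=Z(t-\sigma,s-\sigma).$$

Hence (16) follows from (17). ∎

**Theorem 12.** *Let $1<a<2$ and $0<\kappa<1$. Take $f=0$, $S(x,v)=T(x,v)=x-v$, and $\rho_1=\rho_2=\alpha_n=\beta_n=1$. In each case below there are a separable Hilbert space, closed convex sets $K_n\subset K$ with $d_H(K_n,K)\le(n+1)^{-a}$, a mapping $E=F$, and a starting point such that* (H1)–(H3) *hold with coupling constant $\kappa$ and Algorithm 7 behaves as stated.*

(i) *If $\kappa>\kappa_c(a)$, then $E$ is $\kappa$-$H$-Lipschitz and $\|x_n\|\to\infty$.*

(ii) *If $\kappa>\kappa_g(a)$, then $K$ is bounded, $E$ is $\kappa$-generated with compact values, and $x_n$ does not converge even weakly.*

*Proof.* Take $E_0$ and $B_0$ from Lemma 11 with $\kappa_0<\kappa$. Put $B=B_0+2$ and $R=B/\kappa$. Choose $M>2R$ with

$$1+\frac{R+1}{M/2-R}\le\frac\kappa{\kappa_0},$$

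and then choose $\eta>0$ with $4M^2\eta^a\le1$.

Choose $t_{-1},t_0,t_1,\dots$ with $0<|t_n-t_{n-1}|\le\eta/(n+1)$. In case (i), let $t_n$ increase to infinity. In case (ii), let $t_n$ stay in $[0,1]$ and visit both endpoints infinitely often. Put $\gamma_n=\gamma(t_n)$, $\Delta_n=\gamma_n-\gamma_{n-1}$, and $h_n=\|\Delta_n\|$. By (16) at $s=t_{n-1}$ and the Lipschitz property of $E_0$,

$$\langle\Delta_n,p-\gamma_n\rangle\ge-Bh_n^2,\qquad p\in E_0(\gamma_n).\tag{18}$$

Let $H=H_0\oplus\ell^2$, and let $e_*,e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. The intended orbit is

$$q_n=\sqrt{1-M^2h_n^2}\,e_*+Mh_ne_n,\qquad x_n=y_n=(\gamma_{n-1},q_n),\qquad u_n=v_n=(\gamma_n,2e_*).$$

*The mapping.* Let $\mathcal B_n$ be the closed ball with center $x_n$ and radius $Rh_n$. If $x\in\mathcal B_n$, $x'\in\mathcal B_m$, and $n\ne m$, then

$$\|x-x'\|\ge(M/2-R)(h_n+h_m),\qquad\|\gamma_n-\gamma_m\|\le\|x-x'\|+(R+1)(h_n+h_m).$$

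So the balls are disjoint, and the mapping equal to $\gamma_n$ on $\mathcal B_n$ is $\kappa/\kappa_0$-Lipschitz. By Kirszbraun's theorem it extends to $\pi:H\to H_0$ with the same constant.

Put $\lambda_n(x)=(1-\|x-x_n\|/(Rh_n))_+$ and

$$\tilde E(x)=\begin{cases}\overline{\operatorname{conv}}\big(\{\gamma_n\}\cup(E_0(\gamma_n)+B\lambda_n(x)\Delta_n)\big),&x\in\mathcal B_n,\\ E_0(\pi(x)),&x\notin\bigcup_n\mathcal B_n.\end{cases}$$

Both formulas define $\kappa$-$H$-Lipschitz mappings, and they agree on the boundary of each ball. Split any segment where it leaves the ball containing its first endpoint and where it enters the ball containing its second. This shows that $\tilde E$ is $\kappa$-$H$-Lipschitz. Set $E(x)=F(x)=\tilde E(x)\times\{2e_*\}$.

In case (ii) the values are compact, and $\tilde E$ is generated by the mappings

$$x\mapsto\Phi_\sigma(\pi(x))+B\sum_{n\in I}\lambda_n(x)\Delta_n.$$

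Here either $I$ contains all indices and $\sigma\in[0,1]$, or $I$ omits a single index $m$ and $\sigma=t_m$. These mappings are $\kappa$-Lipschitz by the same splitting argument.

We have $u_n\in E(x_n)$. By (18), $\langle u_n-u_{n-1},p-u_n\rangle\ge0$ for all $p\in E(x_n)$ and $n\ge1$. Therefore $u_n=P_{E(x_n)}u_{n-1}$.

*The constraint sets.* Let $K=K'\times\mathbb B$, where $\mathbb B$ is the closed unit ball of $\ell^2$. In case (i) take $K'=H_0$, and in case (ii) take the closed unit ball of $H_0$. Put

$$K_n=\{(\zeta,q)\in K:\ \langle2e_*-q_{n+1},q-q_{n+1}\rangle\le0\}.$$

Then $P_{K_n}v_n=(\gamma_n,q_{n+1})=x_{n+1}$. So the intended orbit is the one produced by Algorithm 7.

Write $d=1-\langle q_{n+1},e_*\rangle\le M^2h_{n+1}^2\le\frac14$. The hyperplane defining $K_n$ lies at distance $c=(1-2d)/\sqrt{1+4d}\ge1-4d$ from the origin. Hence $K'\times c\mathbb B\subset K_n$, and

$$d_H(K_n,K)\le4M^2h_{n+1}^2\le(n+1)^{-a}.$$

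Finally, $\mu_i=r_i=\tau_i=1$, $\theta_i=0$, and $\xi_i=\kappa$, so (H1)–(H3) hold. In case (i), $\|x_n\|\ge|t_{n-1}|^b\to\infty$. In case (ii), both $(0,e_*)$ and $(\gamma(1),e_*)$ are strong cluster points of $x_n$. ∎

**Corollary 13.** *For $1<a<2$,*
$$2^{a-1}-1\le\kappa_c(a)\le\kappa_g(a)<1.$$
*Fix $\kappa\in(0,1)$, and let $a(\kappa)\in(1,2)$ be the root of $\kappa_g(a)=\kappa$. Under* (H1)–(H3), *the rate $d_H(K_n,K)=O(n^{-a})$ guarantees convergence of Algorithm 7*

- *for all convex-valued $E$ and $F$ if $a>1+\log_2(1+\kappa)$;*
- *for all $\xi_1$-generated $E$ and $\xi_2$-generated $F$ if $a>a(\kappa)$, and not if $a<a(\kappa)$.*

*Moreover, $a(\kappa)-1\sim2\kappa/\pi$ as $\kappa\to0$.*

*Proof.* If $\kappa_g(a)<\kappa<\min(\kappa_c(a),1)$, then Theorem 12(ii) contradicts case 1 of Theorem 10. Hence $\kappa_c(a)\le\kappa_g(a)$. The remaining assertions follow from Lemma 5 and Theorems 10 and 12. ∎

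**Remark 14.** We compare these results with [3] and record what remains open.

(i) The examples satisfy all hypotheses of Theorem 11 of [3] and the hypotheses on $f$ and $K_n$ in its Theorem 12. Since $a(\kappa)>1$, those two theorems cannot be combined for any $\kappa>0$, even if $\sum_nd_H(K_n,K)<\infty$.

(ii) The rule of [3] asks only that $\|u_{n+1}-u_n\|\le(1+\frac1{n+1})\,d_H(E(x_{n+1}),E(x_n))$. Under that rule even $a=2$ fails, for every $\kappa$ and already in $\mathbb R^3$. Keep $f$, $S$, $T$, and the step sizes of Theorem 12. Let $K$ be the product of $[0,1]$ and the unit disc, and let
$$E(x)=F(x)=[0,1+\kappa|x^{(3)}|]\times\{(2,0)\}.$$
Cut caps as above, so that $x_n^{(3)}=1/(2n+2)$ for even $n$ and $x_n^{(3)}=0$ for odd $n$. Then $d_H(K_n,K)=O(n^{-2})$. The rule lets the first coordinate of $u_n$ move by $\kappa/(2n+4)$ at step $n$, so it can cross $[0,1]$ infinitely often. The gain in Theorem 10 thus depends on the nearest-point rule.

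(iii) We do not decide the cases $\kappa=\kappa_c(a)$ and $\kappa=\kappa_g(a)$. We have no closed form for $\kappa_c(a)$, and we do not know whether $\kappa_c(a)<\kappa_g(a)$.

## References

[1] K.-Q. Wu and N.-J. Huang, "The generalised f-projection operator with an application," *Bulletin of the Australian Mathematical Society*, vol. 73, pp. 307–317, 2006.

[2] X. Li, Y. Z. Zou, and N. J. Huang, "On the stability of generalized f-projection operators with an application," *Acta Mathematica Sinica, Chinese Series*, vol. 53, pp. 375–384, 2010.

[3] X. Li and X.-s. Li, "A new system of multivalued mixed variational inequality problem," *Abstract and Applied Analysis*, vol. 2014, Article ID 982606, 2014.

[4] S. B. Nadler Jr., "Multi-valued contraction mappings," *Pacific Journal of Mathematics*, vol. 30, pp. 475–488, 1969.

[5] H. Attouch and R. J.-B. Wets, "Quantitative stability of variational systems II. A framework for nonlinear conditioning," *SIAM Journal on Optimization*, vol. 3, pp. 359–381, 1993.

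[6] S. Reich and A. J. Zaslavski, "Convergence of inexact iterative schemes for nonexpansive set-valued mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 518243, 2010.

[7] E. Pustylnik, S. Reich, and A. J. Zaslavski, "Convergence to compact sets of inexact orbits of nonexpansive mappings in Banach and metric spaces," *Fixed Point Theory and Applications*, vol. 2008, Article ID 528614, 2008.

[8] B. K. Le, B. S. Mordukhovich, and M. A. Théra, "Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions," arXiv:2606.01536, 2026.

[9] E. Medjic, "On successive approximations for compact-valued nonexpansive mappings," arXiv:2203.03470, 2022.

[10] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *Journal of Differential Equations*, vol. 26, pp. 347–374, 1977.

[11] C. Castaing, N. Marie, and P. Raynaud de Fitte, "Sweeping processes perturbed by rough signals," arXiv:1702.06495, 2017.

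[12] P. Krejčí, G. A. Monteiro, and V. Recupero, "Non-convex sweeping processes in the space of regulated functions," arXiv:2005.08615, 2020.

[13] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Transactions of the American Mathematical Society*, vol. 50, pp. 226–251, 1941.

[14] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, pp. 251–282, 1936.

[15] I. Aharoni, B. Maurey, and B. S. Mityagin, "Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces," *Israel Journal of Mathematics*, vol. 52, pp. 251–265, 1985.

[16] E. H. Lieb and M. Loss, *Analysis*, 2nd edition, American Mathematical Society, 2001.

[17] R. L. Frank, E. H. Lieb, and R. Seiringer, "Hardy–Lieb–Thirring inequalities for fractional Schrödinger operators," *Journal of the American Mathematical Society*, vol. 21, pp. 925–950, 2008.
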